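\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\K}{\mathcal K}
\newcommand{\Ev}{\mathcal E}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\one}{\mathbf 1}

\title{Computing the Empirical Fisher Information Matrix in Latent Variable Models: Limit Theorems Uniform in the Sample Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Standard errors in latent variable models are often derived from the empirical Fisher information matrix. Delattre and Kuhn compute this matrix from the draws of the stochastic approximation EM algorithm. For a fixed sample size $n$ in a curved exponential family, they prove convergence, and asymptotic normality at rate $\sqrt k$ in the number $k$ of iterations. We obtain expansions of the error that are uniform in $n$, need no exponential family structure and allow Markov chain sampling. They show that the averaged estimate has a centred Gaussian limit, at the natural rate $\sqrt{nk}$, if and only if $n=o(k)$. We then remove this restriction by multiplying scores computed on two separated blocks of the same run. The resulting estimate uses no additional draw and has the same asymptotic covariance. It is asymptotically normal at rate $\sqrt{nk}$ as soon as $k$ exceeds an explicit power of $\log n$, and this condition is sharp for that estimate.
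\end{abstract}

\section{Introduction}

Confidence regions and Wald tests based on maximum likelihood require an estimate of the Fisher information matrix (FIM). In latent variable models the likelihood is an integral, and even the usual estimates of the FIM must be approximated by simulation. The observed FIM can be reached through the formula of Louis \cite{Louis}, which involves second derivatives. Delattre and Kuhn \cite{DK} work instead with the empirical FIM, the mean outer product of the individual scores, and obtain it from the draws of the stochastic approximation EM (SAEM) algorithm \cite{DLM}. They prove that their approximation converges and that its averaged version is asymptotically normal at rate $\sqrt k$. Both results concern a curved exponential family and a fixed sample size $n$.

Several works address the restrictions on the model and on the sampler. Markov chain Monte Carlo (MCMC) sampling is treated in \cite{KL}, and central limit theorems for finite-dimensional stochastic approximation with Markovian noise in \cite{Fort}. The error made by forcing a model into an exponential family is studied in \cite{DA}. Gradient methods \cite{ZC,Baey} avoid this structure. In particular, \cite{Baey} uses the empirical FIM as a preconditioner, but its guarantees concern the gradient of the likelihood and not the accuracy of the matrix. The preprint \cite{Budget} studies parameter estimation when the sample size and the computational budget grow together. It estimates the required matrices consistently after the run, from fresh draws at the final parameter. It is also known that Monte Carlo noise inflates estimates of the FIM \cite{CW}. For independent imputations at a given parameter, Wang and Robins \cite{WR} avoid this by multiplying scores from different imputations; see also \cite{vH}. We borrow this idea. To our knowledge, no limit theorem describes the matrix produced during an SAEM run when $n$ grows with $k$.

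Our contribution is such a theorem, for general smooth models and MCMC sampling. With step sizes of order $k^{-\alpha}$, $1/2<\alpha<1$, the results are as follows. The last column gives the number of iterations that makes the numerical error $o_P(n^{-1/2})$.
\begin{center}
\begin{tabular}{|l|c|c|c|}\hline
Estimate & Order of bias & Fluctuation & Iterations\\\hline
Last iterate \cite{DK} & $k^{-\alpha}$ & $(nk^{\alpha})^{-1/2}$ & $k\gg n^{1/(2\alpha)}$\\
Average \cite{DK} & $k^{-1}$ & $(nk)^{-1/2}$ & $k\gg n^{1/2}$\\
Cross product & negligible & $(nk)^{-1/2}$ & $k\gg(\log n)^{1/(1-\alpha)}$\\\hline
\end{tabular}
\end{center}
The main difficulty is that the $n$ chains interact through the current parameter, and that the remainders must be shown to gain a factor $n^{-1/2}$ in spite of this.

Section 2 defines the target. Section 3 presents the estimates and their asymptotic properties. Section 4 treats two examples, and Section 5 concludes. The assumptions and the technical proofs are in the appendix.

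\section{The empirical Fisher information matrix}

Let $y_1,\dots,y_n$ be observations of independent individuals, with log-likelihoods $L_i(\theta)$, $\theta\in\Theta\subset\mathbb R^d$. The observations are held fixed, so all probabilities refer to the algorithm. We write
\[
\av{x_i}=\frac1n\sum_{i=1}^n x_i,\qquad [x_i]=\av{|x_i|^2}^{1/2},\qquad x\odot x'=\tfrac12(xx'^\top+x'x^\top),
\]
and $\partial$ denotes differentiation in $\theta$. Let $\theta^*=\theta_n^*$ be a nondegenerate local maximiser of $L=\av{L_i}$. The matrix to be computed is
\[
I^*=I_{n,sco}(\theta^*)=\av{\delta_i\delta_i^\top},\qquad \delta_i=\partial L_i(\theta^*).
\]

\begin{remark}
In regular models, $I^*$ differs from the true FIM by a statistical error of order $n^{-1/2}$. A numerical approximation inherits the limit law of $I^*$ when its own error is $o_P(n^{-1/2})$. A theorem for fixed $n$ cannot say how many iterations this takes.
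\end{remark}

\section{Computing the estimator in general latent variable models}

\subsection{Analytical expressions}

Let $\ell_i(z,\theta)$ be the complete log-likelihood of individual $i$, and $\pi_{i,\theta}$ the law of its latent variable given $y_i$. Let $P_{i,\theta}$ be a Markov kernel leaving $\pi_{i,\theta}$ invariant. Exact sampling is the case $P_{i,\theta}(z,\cdot)=\pi_{i,\theta}$. We omit the index $\theta$ when $\theta=\theta^*$.

Put $X_i=\partial\ell_i(\cdot,\theta^*)$, so that $\delta_i=\pi_iX_i$ by the Fisher identity. The complete, missing and observed information matrices are
\[
H_i=-\pi_i\partial^2\ell_i(\cdot,\theta^*),\qquad M_i=\mathrm{Cov}_{\pi_i}(X_i),\qquad J_i=H_i-M_i .
\]
The asymptotic covariance of $X_i$ along the chain $P_i$ is
\[
\Gamma_i=\pi_i\big(\hat X_i\hat X_i^\top-(P_i\hat X_i)(P_i\hat X_i)^\top\big),\qquad \hat X_i=\sum_{s\ge0}(P_i^sX_i-\delta_i).
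\]
It equals $M_i$ under exact sampling. We denote by $H,M,J,\Gamma$ the averages of these matrices over $i$. Finally, we define linear maps $\Lambda_i$ from $\mathbb R^d$ to the symmetric matrices, with adjoints $\Lambda_i^\top$, and a covariance operator $\Sigma_n$, by
\[
\Lambda_ix=2\,\delta_i\odot x-\frac2n\sum_{i'=1}^n\delta_{i'}\odot (J_{i'}J^{-1}x),\qquad \Sigma_n=\av{\Lambda_i\Gamma_i\Lambda_i^\top}.
\]
The second term of $\Lambda_i$ accounts for the Monte Carlo error in the parameter.

\subsection{Description of the algorithm}

Let $(\gamma_t)$ be step sizes of order $t^{-\alpha}$, with $1/2<\alpha<1$.
\begin{itemize}
\item \textbf{Initialization.} Choose $\theta_0$, states $Z_i^0$ and functions $Q_{i,0}$.
\item \textbf{For $t=1,\dots,k$:}
\begin{itemize}
\item[$\circ$] \textbf{Simulation.} Draw $Z_i^t\sim P_{i,\theta_{t-1}}(Z_i^{t-1},\cdot)$, independently over $i$.
\item[$\circ$] \textbf{Stochastic approximation.} Set $Q_{i,t}=(1-\gamma_t)Q_{i,t-1}+\gamma_t\ell_i(Z_i^t,\cdot)$.
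\item[$\circ$] \textbf{Maximisation.} Let $\theta_t$ be a measurable maximiser of $Q_t=\av{Q_{i,t}}$.
\end{itemize}
\item \textbf{Output.} For integer intervals $G,G'$, called windows, set
\[
\bar\theta_G=\frac1{|G|}\sum_{t\in G}\theta_t,\qquad
\Delta_i^G=\frac1{|G|}\sum_{t\in G}\partial Q_{i,t}(\bar\theta_G),\qquad
I^{G,G'}=\av{\Delta_i^G\odot\Delta_i^{G'}}.
\]
\end{itemize}
Each draw $Z_i^t$ is generated from its own uniform variable, and $\F_t$ is the $\sigma$-field of these variables up to time $t$. Given an integer $m$, put $h=\lfloor(k-7m)/2\rfloor$ and
\[
A=(5m,k],\qquad B=(5m,5m+h],\qquad B'=(k-h,k].
\]
We call these three windows \emph{long}. We study
\[
I^{\rm last}=I^{\{k\},\{k\}},\qquad I^{\rm av}=I^{A,A},\qquad I^{\rm cross}=I^{B,B'}.
\]

\begin{remark}\label{rem:same}
In a curved exponential family, $I^{\rm last}$ is the estimate of \cite{DK}. The estimate $I^{\rm av}$ is their averaged version, in the sense of \cite{PJ}, with a vanishing fraction of the run discarded. They evaluate the scores at the maximiser of $\sum_{t\in A}Q_t$ rather than at $\bar\theta_A$. Our results also hold for this choice whenever that maximiser lies in the ball $U$ defined below; see the end of Section~\ref{sec:key}.
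\end{remark}

\subsection{Theoretical convergence properties}

Throughout this section we assume (M1), (M2), (LOC), (MC1), (MC2) and (SA) of Section~\ref{sec:ass}. They require three derivatives in $\theta$, posterior moments of some order $p>2$, and geometrically ergodic kernels that are Lipschitz in $\theta$.

All limits are taken as $k\to\infty$, along \emph{arbitrary} sequences $n=n_k$ and $m=m_k$ such that
\begin{equation}\label{R}
k/m\to\infty,\qquad k/m=O(\log k),\qquad \log n\le c_0\,m\gamma_k .
\end{equation}
The results are therefore uniform in $n$ over this range, which includes fixed $n$. Whenever $\log n=o(k^{1-\alpha})$, one may take $m=\lceil k\max\{1/\log k,\,(k^{\alpha-1}\log n)^{1/2}\}\rceil$.

As in the central limit theorem of \cite{DK}, we consider the runs that are attracted by $\theta^*$. Let $U$ be the closed ball of radius $r$ about $\theta^*$, let $\K$ be the set in (MC1), and put
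\[
\Ev=\{\theta_t\in\K\text{ for }t<m,\ \ \theta_t\in U\text{ for }m\le t\le k\}.
\]
The constants $r,c_0>0$ depend only on the constants in the assumptions. An expansion holds \emph{on $\Ev$} if its remainder, multiplied by $\one_\Ev$, has the stated order. The following proposition is proved in Section~\ref{sec:key}.

\begin{proposition}\label{prop:key}
For $G\in\{\{k\},A,B,B'\}$ there are random vectors $\Xi_i^G$ and numbers $\nu_G>0$, with $\nu_{\{k\}}^2\sim\gamma_k/2$ and $\nu_G^2\sim1/|G|$ for long windows, such that the following holds on $\Ev$.
\begin{enumerate}
\item[(i)] $\Delta_i^G=\delta_i+\Xi_i^G+e_i^G$ with $[e_i^G]=O_P(\nu_G/\sqrt n)$. For long windows,
\[
[e_i^G+J_iJ^{-1}\av{\Xi_\cdot^G}]=o_P((nk)^{-1/2}).
\]
\item[(ii)] $[\Xi_i^G]=O_P(\nu_G)$, $\av{\delta_i\odot\Xi_i^G}=O_P(\nu_G/\sqrt n)$, and
\[
\av{\Xi_i^G\odot\Xi_i^G}=\nu_G^2\Gamma+o_P(\nu_G^2+\nu_G/\sqrt n),\qquad
\av{\Xi_i^B\odot\Xi_i^{B'}}=O_P(k^{-1}n^{-1/2}).
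\]
\item[(iii)] There are random matrices $W$ such that $\sqrt{nk}\av{\Lambda_i\Xi_i^A}$ and $\frac12\sqrt{nk}\av{\Lambda_i(\Xi_i^B+\Xi_i^{B'})}$ both equal $W+o_P(1)$. The operators $\Sigma_n$ are bounded and, for every bounded continuous $\psi$ and all events $D_k\in\F_m$,
\begin{equation}\label{W}
\E\big(\psi(W)\one_{D_k}\big)-\Prob(D_k)\int\psi\,d\mathcal N(0,\Sigma_n)\longrightarrow0 .
\end{equation}
\end{enumerate}
\end{proposition}

Our main result follows from it.

\begin{theorem}\label{thm:main}
Assume (M1), (M2), (LOC), (MC1), (MC2), (SA) and \eqref{R}. Then, on $\Ev$,
\begin{align}
I^{\rm last}-I^*&=\frac{\gamma_k}{2}\,\Gamma+O_P\big(\sqrt{\gamma_k/n}\big)+o_P(\gamma_k),\label{last}\\
\sqrt{nk}\,(I^{\rm av}-I^*)&=W+\sqrt{n/k}\;\Gamma+o_P\big(1+\sqrt{n/k}\big),\label{avg}\\
\sqrt{nk}\,(I^{\rm cross}-I^*)&=W+o_P(1),\label{cross}
\end{align}
where $W$ is asymptotically $\mathcal N(0,\Sigma_n)$ in the sense of \eqref{W}.
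\end{theorem}

\begin{proof}
We use Proposition~\ref{prop:key}. By (i), (ii) and the Cauchy--Schwarz inequality,
\[
I^{G,G'}-I^*=\av{\delta_i\odot(\Xi_i^G+e_i^G)}+\av{\delta_i\odot(\Xi_i^{G'}+e_i^{G'})}+\av{\Xi_i^G\odot\Xi_i^{G'}}+O_P(\nu_G\nu_{G'}/\sqrt n).
\]
Since $[\delta_i]$ is bounded, the first two terms are $O_P(\sqrt{\gamma_k/n})$ when $G=G'=\{k\}$, and (ii) gives \eqref{last}. For a long window, (i) and the definition of $\Lambda_i$ give
\[
\av{\delta_i\odot(\Xi_i^G+e_i^G)}=\tfrac12\av{\Lambda_i\Xi_i^G}+o_P((nk)^{-1/2}).
\]
Then (ii) and (iii) give \eqref{avg} and \eqref{cross}.
\end{proof}

\begin{corollary}\label{cor}
(a) Let $n$ be fixed, and suppose that $\Omega^*=\{\theta_t\to\theta^*,\ \theta_t\in\K\text{ for all }t\}$ has positive probability. Conditionally on $\Omega^*$, both $\sqrt k(I^{\rm av}-I^*)$ and $\sqrt k(I^{\rm cross}-I^*)$ converge in law to $\mathcal N(0,\Sigma_n/n)$.

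(b) Suppose that $\Prob(\Ev)\to1$ and $\liminf|\Gamma|>0$. The error of $I^{\rm last}$ is $o_P(n^{-1/2})$ if and only if $n=o(k^{2\alpha})$. The error of $I^{\rm av}$ is $o_P(n^{-1/2})$ if and only if $n=o(k^2)$, and $\sqrt{nk}(I^{\rm av}-I^*)$ is asymptotically centred Gaussian if and only if $n=o(k)$. The estimate $I^{\rm cross}$ has both properties throughout the range \eqref{R}.
\end{corollary}

\begin{proof}
For (a), we have $\Prob(\Omega^*\setminus\Ev)\to0$, and there are events $D_k\in\F_m$ with $\Prob(D_k\triangle\Omega^*)\to0$. Apply \eqref{W}. For (b), the errors of $I^{\rm last}$ and $I^{\rm av}$, multiplied by $\sqrt n$, are
\[
\sqrt n\,\gamma_k(\Gamma/2+o_P(1))+o_P(1)\quad\text{and}\quad(\sqrt n/k)(\Gamma+o_P(1))+o_P(1).
\]
If $n/k\not\to0$, then along a subsequence \eqref{avg} either diverges or has a Gaussian limit with nonzero mean. The remaining claims are immediate.
\end{proof}

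Part (a) extends the central limit theorem of \cite{DK} beyond exponential families and to MCMC sampling. The next auxiliary result, proved in Section~\ref{sec:glob}, gives conditions under which the restriction to $\Ev$ disappears. The main one is that the likelihood has a single stationary point in $\K$.

\begin{proposition}\label{prop:glob}
Assume in addition (G1)--(G3). Then $\Prob(\Ev)\to1$ for every $\theta_0\in\K$.
\end{proposition}

\begin{remark}
The matrix $I^{\rm cross}$ need not be positive semidefinite. Setting its negative eigenvalues to zero projects it onto a convex set containing $I^*$, so this cannot increase the Frobenius error. If the eigenvalues of $I^*$ are bounded away from zero, the probability that $\Ev$ occurs and the projection changes anything tends to zero.
\end{remark}

\section{Examples}

\subsection{A curved exponential family model}

Let $Z_i\sim\mathcal N(\theta,1)$ and $Y_i\mid Z_i\sim\mathcal N(Z_i,1)$, with exact sampling and $\gamma_1=1$. Then $\theta^*=\av{y_i}$, $\delta_i=(y_i-\theta^*)/2$ and $Z_i^t=(y_i+\theta_{t-1})/2+\varepsilon_i^t$, where the $\varepsilon_i^t$ are independent $\mathcal N(0,1/2)$. The assumptions hold, with $\K$ a large interval, if the empirical moments of the $y_i$ are bounded. Since $\theta_t-\theta^*=(1-\gamma_t/2)(\theta_{t-1}-\theta^*)+\gamma_t\av{\varepsilon_i^t}$, we have $\Prob(\Ev)\to1$ when $n\to\infty$. Put
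\begin{equation}\label{w}
\Pi_{j,t}=\prod_{s=j+1}^t(1-\gamma_s),\qquad w_{j,t}=\gamma_j\Pi_{j,t},\qquad \omega_j^G=\frac1{|G|}\sum_{t\in G,\,t\ge j}w_{j,t}.
\end{equation}
Here $\sum_j\omega_j^G=1$ and $\Delta_i^G=\delta_i+\sum_j\omega_j^G(\varepsilon_i^j-\av{\varepsilon_\cdot^j})$. Hence, for all windows,
\[
\E I^{G,G'}-I^*=\frac{n-1}{2n}\sum_j\omega_j^G\omega_j^{G'},\qquad \mathrm{Var}(I^{G,G'})=O(1/n).
\]
For $G=G'=(0,k]$, which gives exactly the averaged estimate of \cite{DK}, the bias is at least $(n-1)/(2nk)$. So the bias in \eqref{avg} is not caused by discarding iterations.

For $I^{\rm cross}$, the term $j=5m+h$ alone gives a bias of at least $k^{-4}e^{-Cm\gamma_k}$ for $n\ge2$ and large $k$. If $\log n\ge C_0m\gamma_k$ with $C_0$ large, the error is then not even $O_P(n^{-1/2})$. The last condition in \eqref{R} is thus sharp, up to the value of $c_0$.

\subsection{A general latent variable model}

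Suppose that each individual has a fixed number of binary responses, independent given $Z_i=z$, with log-odds $x_{ij}^\top\beta+\varsigma z$. Let $Z_i$ have the standard Gaussian density $\phi$ and let the covariates be bounded. The parameter $\theta=(\beta,\varsigma)$ ranges over a compact convex set $\K$ on which $\varsigma>0$. This model is not a curved exponential family. We take $Q_{i,0}=0$, $Z_i^0=0$, and the Metropolis--Hastings sampler with independent proposals drawn from $\phi$.

Take $V_i(z)=V(z)=1+|z|^3$ and constant $c_i$. Then (M1), (M2) and the derivative bounds in (G1) follow by differentiation. Let $\mathcal L_\theta(z)\le1$ be the likelihood of $y_i$ given $z$. We have
\[
P_{i,\theta}(z,dz')\ge\mathcal L_\theta(z')\phi(z')\,dz'\ge\epsilon\,\pi_{i,\theta}(dz')
\]
for a fixed $\epsilon\in(0,1)$. Hence $P_{i,\theta}V^p\le(1-\epsilon)V^p+C$, which is (MC1). The kernel $R=P_{i,\theta}-\epsilon\pi_{i,\theta}$ satisfies
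\[
P_{i,\theta}^s-\pi_{i,\theta}=R^s-(1-\epsilon)^s\pi_{i,\theta},\qquad R^sV\le(1-\epsilon)^s(V+Cs),
\]
which gives the first part of (MC2). Since $\varsigma$ is bounded below, $|\partial\log\mathcal L_\theta(z)|\le C(1+|\log\mathcal L_\theta(z)|)\le C'(1+|z|)$. The probability of accepting $z'$ varies with $\theta$ only where $\mathcal L_\theta(z')\le\mathcal L_\theta(z)$, so it is $C(1+|z'|)$-Lipschitz in $\theta$. This gives the second part of (MC2).

Finally, $-\partial^2\ell_i(z,\theta)\succeq c\one_{|z|\le1}\sum_j(x_{ij},z)(x_{ij},z)^\top$. By the minorisation, the conditional mean of this bound at $z=Z_i^t$ is at least $c'\,\mathrm{diag}(\sum_jx_{ij}x_{ij}^\top,1)$. If $\av{\sum_jx_{ij}x_{ij}^\top}$ is uniformly positive definite, the martingale bound in the proof of Lemma~\ref{lem:max} shows that, with probability tending to one, the $Q_t$ with $t\ge m/4$ are uniformly strongly concave. This gives (G3). So Theorem~\ref{thm:main} holds from every starting point, without restriction to $\Ev$, when the observed likelihood satisfies (LOC) and (G2).

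\section{Conclusion and discussion}

We have described the numerical error in the empirical FIM jointly in the sample size and the number of iterations. The estimates of \cite{DK} need a number of iterations polynomial in $n$ to reach an error below the statistical one. The cross product of two blocks needs a polylogarithmic number, with the same draws and the same asymptotic covariance.

Compared with \cite{DK}, we assume one more derivative and the second-order bound (M2). The output step still uses first derivatives only. We do not determine which maximum the algorithm selects when there are several. We also keep $d$ fixed and require a common geometric rate for the chains. Allowing some individuals to mix slowly would be a natural next step.

\section{Appendix}

\subsection{Assumptions}\label{sec:ass}

The constants $r_0,\kappa>0$, $\rho\in(0,1)$ and $p\in(2,4]$ do not depend on $n$. The closed ball $U_0$ of radius $r_0$ about $\theta^*$ is contained in a set $\K\subset\Theta$. There are functions $V_i\ge1$ and numbers $c_i\ge1$ such that $\sup_n\av{c_i^q}<\infty$ for every $q$; this condition is void for fixed $n$. We write $\|\mu\|_V=\sup_{|f|\le V}|\mu f|$.
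\begin{itemize}
\item \textbf{(M1)} On $U_0$, the functions $\ell_i(z,\cdot)$ and $Q_{i,0}$ are $C^3$. Their derivatives of orders $1$ to $3$ are bounded by $c_iV_i(z)$ and $c_i$ respectively.
\item \textbf{(M2)} For $\theta\in U_0$, $|\pi_{i,\theta}X_i-\delta_i-M_i(\theta-\theta^*)|\le c_i|\theta-\theta^*|^2$. This is the Taylor expansion obtained by differentiating under the integral sign.
\item \textbf{(LOC)} $\av{\delta_i}=0$ and $J\succeq\kappa\,\mathrm{Id}$.
\item \textbf{(MC1)} $V_i(Z_i^0)\le c_i$, and $P_{i,\theta}V_i^p\le\rho V_i^p+c_i$ for $\theta\in\K$.
\item \textbf{(MC2)} For $\theta,\theta'\in U_0$ and $s\ge0$,
\[
\|P_{i,\theta}^s(z,\cdot)-\pi_{i,\theta}\|_{V_i}\le c_i\rho^sV_i(z),\qquad
\|(P_{i,\theta}-P_{i,\theta'})(z,\cdot)\|_{V_i}\le c_i|\theta-\theta'|V_i(z).
\]
\item \textbf{(SA)} $0<\gamma_t\le1$, $\gamma_t/\gamma_{t+1}=1+O(1/t)$, and $t^\alpha\gamma_t$ has a finite positive limit for some $\alpha\in(1/2,1)$.
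\end{itemize}
The following conditions are used only in Proposition~\ref{prop:glob}.
\begin{itemize}
\item \textbf{(G1)} $\K$ is a fixed compact convex set, the maximisation step is over $\K$, and (MC2) holds on $\K$. On a fixed open convex neighbourhood of $\K$, (M1) holds and $\partial L,\partial^2L$ are bounded uniformly in $n$.
\item \textbf{(G2)} For each $\epsilon>0$, both $L(\theta^*)-L(\theta)$ and $\chi(\theta)=\max_{\theta'\in\K}\partial L(\theta)^\top(\theta'-\theta)$ are bounded below on $\{\theta\in\K:|\theta-\theta^*|\ge\epsilon\}$ by a positive constant independent of $n$.
\item \textbf{(G3)} Either sampling is exact or, with probability tending to one, $|\theta_t-\theta_{t-1}|\le C\gamma_t[V_i(Z_i^t)]$ for all $m/4\le t\le k$. The latter follows from the optimality conditions for $\theta_t$ and $\theta_{t-1}$ when the $Q_t$ are uniformly strongly concave.
\end{itemize}

Below, $c$ and $C$ are positive constants independent of $n$ and $k$, and $C_i$ is any quantity of the form $Cc_i^q$. Thus $\av{C_i}\le C$. Terms $o(1)$ do not depend on $i$. We write $\|\cdot\|_q$ for $L^q$ norms and $|\cdot|_q$ for norms of sequences. A quantity is \emph{exponentially small} if it is at most $C(nk)^Ce^{-cm\gamma_k}$. Only finitely many such quantities occur, and we choose $c_0$ so that all are $O((nk)^{-2})$. Note that $\gamma_m=k^{-\alpha+o(1)}=o(k^{-1/2})$.

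We use two martingale results from \cite[Theorems 2.2, 2.10 and 3.2]{HH}. The first is the Burkholder--Doob inequality: for martingale differences $x_j$ and $q>1$,
\[
\Big\|\max_t\Big|\sum_{j\le t}x_j\Big|\,\Big\|_q\le C\Big\|\Big(\sum_j|x_j|^2\Big)^{1/2}\Big\|_q .
\]
The second is the central limit theorem: if an array of real martingale differences satisfies $\E\max_jx_j^2\to0$, and $\sum_jx_j^2$ tends in probability to a constant $s^2$, then $\sum_jx_j$ converges in law to $\mathcal N(0,s^2)$.

\subsection{Chains driven by an adapted parameter}

In this subsection, $Z_i^t$ is drawn from $P_{i,\vartheta_{t-1}}(Z_i^{t-1},\cdot)$, where $(\vartheta_t)$ is any adapted sequence in $\K$ that lies in $U_0$ for $t\ge m$. The arguments are versions of the Poisson equation method \cite{BMP,AM} that keep track of $n$. Put $V_i^t=V_i(Z_i^t)$ and $v_t=[V_i^t]$. By (MC1), $\pi_{i,\theta}V_i^p\le C_i$ and, for $a\le t$,
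\begin{equation}\label{drift}
\E((V_i^t)^p\mid\F_a)\le\rho^{t-a}(V_i^a)^p+C_i,\qquad\|V_i^t\|_p\le C_i,\qquad \av{C_iV_i^t}\le Cv_t .
\end{equation}

A family $\varphi_i(z,\theta)$ is \emph{regular} if $\varphi_i$ and its Lipschitz constant in $\theta\in U_0$ are bounded by $C_iV_i(z)$. Dropping the index $i$, put $D_\theta^s\varphi=(P_\theta^s-\pi_\theta)\varphi(\cdot,\theta)$. With primes referring to a second parameter value,
\[
\pi-\pi'=\sum_{j\ge0}\pi(P-P')D'^j,\qquad
D^s-D'^s=\sum_{j<s}D^{s-1-j}(P-P')D'^j-\sum_{j\ge s}\pi(P-P')D'^j .
\]
Let $\varrho=(1+\rho)/2$. By (MC2), for regular $\varphi$, the function $D_\theta^s\varphi_i$ and its Lipschitz constant in $\theta$ are bounded by $C_i\varrho^sV_i$. Also, $\theta\mapsto\pi_{i,\theta}\varphi_i(\cdot,\theta)$ is $C_i$-Lipschitz. We set
\[
\epsilon_i^t(\varphi)=D^0_{\vartheta_{t-1}}\varphi_i(Z_i^t).
\]

\begin{lemma}\label{lem:dec}
Let $\varphi$ be regular, let $\omega\ge0$ be deterministic and supported in $(a,b]$ with $a\ge m$, and put $\tilde\omega_j=\sum_{s\ge0}\varrho^s\omega_{j+s}$. Let $\zeta_i^j$ be $\sum_{s\ge0}\omega_{j+s}D^s_{\vartheta_{j-1}}\varphi_i(Z_i^j)$ minus its conditional mean given $\F_{j-1}$. Then
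\[
\Big|\sum_t\omega_t\epsilon_i^t(\varphi)-\sum_{j>a}\zeta_i^j\Big|\le C_i\Big(\tilde\omega_aV_i^a+\sum_{a<j<b}\tilde\omega_j|\vartheta_j-\vartheta_{j-1}|V_i^j\Big).
\]
The $\zeta_i^j$ are martingale differences in the lexicographic order of $(j,i)$. Moreover $\E(|\zeta_i^j|^p\mid\F_{j-1})^{1/p}\le C_i\tilde\omega_jV_i^{j-1}$, and $|\tilde\omega|_q\le C|\omega|_q$ for $1\le q\le\infty$.
\end{lemma}

\begin{proof}
The variable $f_j=D^{t-j}_{\vartheta_{j-1}}\varphi(Z^j)$ has conditional mean $D^{t-j+1}_{\vartheta_{j-1}}\varphi(Z^{j-1})$. Telescoping gives
\[
\epsilon^t(\varphi)=D^{t-a}_{\vartheta_a}\varphi(Z^a)+\sum_{a<j\le t}\big(f_j-\E(f_j\mid\F_{j-1})\big)+\sum_{a<j<t}\big(D^{t-j}_{\vartheta_j}-D^{t-j}_{\vartheta_{j-1}}\big)\varphi(Z^j).
\]
Multiply by $\omega_t$ and sum over $t$. The other claims follow from the conditional independence of the draws, \eqref{drift} and Young's convolution inequality.
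\end{proof}

\begin{lemma}\label{lem:max}
Put $\mathcal A_t(x_j)=\sum_{m<j\le t}w_{j,t}x_j$, with $w_{j,t}$ as in \eqref{w}, and let $\varphi$ be regular. The following bounds hold up to a term that is $o_P(1)$ uniformly in $m<t\le k$.
\begin{enumerate}
\item[(i)] $\mathcal A_t(\av{C_i(V_i^{j-1}+V_i^j)})\le C$.
\item[(ii)] If $\vartheta_j\in U$ for $j\ge m$ and $\varphi$ is free of $\theta$, then $|\mathcal A_t(\av{\varphi_i(Z_i^j)-\pi_i\varphi_i})|\le Cr$, with $C$ independent of $r$.
\item[(iii)] $|\mathcal A_t(\av{\epsilon_i^j(\varphi)})|\le C\sum_{m<j\le k}\gamma_j|\vartheta_j-\vartheta_{j-1}|v_j$. Under exact sampling the right side may be replaced by zero.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\Pi_{j,t}\in[0,1]$ is monotone in $j$, summation by parts gives
\[
\sup_t|\mathcal A_t(x_j)|\le2\sup_t\Big|\sum_{m<j\le t}\gamma_jx_j\Big|.
\]
This is $o_P(1)$ in two cases. The first is that of martingale differences bounded in $L^2$, by Doob's inequality. The second is $x_j=b_j-b_{j-1}$ with $(b_j)$ bounded in $L^2$. There one sums by parts again and uses $\sum_{j\ge m}(\gamma_j^2+|\gamma_j-\gamma_{j+1}|)\to0$.

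For $b_j=\av{C_iV_i^j}$, (MC1) gives
\[
(1-\rho^{1/p})b_{j-1}\le C+\big(b_j-\E(b_j\mid\F_{j-1})\big)-(b_j-b_{j-1}),
\]
and (i) follows. Next, let $\vartheta'_j=\theta^*$ for (ii) and $\vartheta'_j=\vartheta_j$ for (iii). Put $\hat\varphi_\theta=\sum_sD^s_\theta\varphi$ and $b_j=P_{\vartheta'_j}\hat\varphi_{\vartheta'_j}(Z^j)$. Since $D^0_\theta\varphi=\hat\varphi_\theta-P_\theta\hat\varphi_\theta$, the variable $D^0_{\vartheta'_{j-1}}\varphi(Z^j)$ is the sum of three terms: the conditionally centred version of $\hat\varphi_{\vartheta'_{j-1}}(Z^j)$, the increment $b_{j-1}-b_j$, and a remainder bounded by
\[
C_i\big(|\vartheta_{j-1}-\vartheta'_{j-1}|V_i^{j-1}+|\vartheta'_j-\vartheta'_{j-1}|V_i^j\big).
\]
Averaging over $i$ and using (i) gives (ii) and (iii). Under exact sampling the $\epsilon_i^j(\varphi)$ are themselves martingale differences.
\end{proof}

\subsection{A rate for the parameter that is uniform in $n$}

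Let $\eta^4=\sum_{j>m}\gamma_j^2$, so that $\eta\to0$. Let $\sigma$ be the first time $t$ at which one of the following fails:
\begin{enumerate}
\item[(a)] $\theta_t\in\K$, and $\theta_t\in U$ if $t\ge m$;
\item[(b)] if $t\ge2m$, then $\sup_U|\partial^3Q_t|\le K$, $|\partial^2Q_t(\theta^*)+H|\le Kr$ and $\sum_{m<j\le t}\gamma_j^2v_j^2\le\eta^2$.
\end{enumerate}
Until the end of Section~\ref{sec:key} we study a modified run. It uses the same uniform variables, but simulates with $\vartheta_t=\theta_t$ for $t<\sigma$ and $\vartheta_t=\theta^*$ for $t\ge\sigma$. It agrees with the original run up to and including time $\sigma$.

The suprema on $U_0$ of the derivatives of $Q_{i,t}$ have $L^2$ norm at most $C_i$, and $\Pi_{m,2m}\to0$. By Lemma~\ref{lem:max}(i),(ii) and Markov's inequality, we can therefore fix $K$, independent of $r$, such that (b) holds for all $t\le k$ with probability tending to one. Consequently $\Prob(\Ev\cap\{\sigma\le k\})\to0$, and it suffices to prove our expansions on $\{\sigma>k\}$. Put
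\[
u_t=\vartheta_t-\theta^*,\qquad d_t=|\theta_t-\theta_{t-1}|\one_{t<\sigma},\qquad q_t=\partial Q_t(\theta^*).
\]

\begin{lemma}\label{lem:rate}
If $r$ is small enough, then for large $k$ and $3m\le t\le k$,
\[
\|u_t\|_2\le C\sqrt{\gamma_t/n},\qquad\|d_t\|_2\le C\gamma_t/\sqrt n,\qquad\|(q_t-Hu_t)\one_{t<\sigma}\|_1\le C\gamma_t/n .
\]
\end{lemma}

\begin{proof}
\emph{Pathwise bounds.} We have $M\succeq0$ and $\kappa\,\mathrm{Id}\preceq J\preceq H\preceq C\,\mathrm{Id}$. So the norm $|x|_*=|H^{-1/2}x|$ satisfies $|Mu|_*\le(1-2\lambda)|Hu|_*$ for a constant $\lambda\in(0,1/2]$. For $2m\le t<\sigma$, condition (b) and $\partial Q_t(\theta_t)=0$ give $q_t=Hu_t+O(r|u_t|)$. By (M2), $\mu_t=\av{\pi_{i,\theta_t}X_i}$ equals $Mu_t+O(r|u_t|)$. Fix $r<r_0$ so small that, for these $t$,
\[
|\mu_t|_*\le(1-\lambda)|q_t|_*,\qquad|u_t|\le C|q_t|,\qquad-\partial^2Q_t\succeq\tfrac\kappa2\mathrm{Id}\ \text{ on }U .
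\]
Let $\tau_t=\sum_{j\le t}\gamma_j$ and $N_t=\sum_{2m<j\le t}w_{j,t}\av{\epsilon_i^j(X)}$. For $2m<t<\sigma$ we have $q_t-N_t=(1-\gamma_t)(q_{t-1}-N_{t-1})+\gamma_t\mu_{t-1}$, so
\[
|q_t-N_t|_*\le(1-\lambda\gamma_t)|q_{t-1}-N_{t-1}|_*+\gamma_t|N_{t-1}|_* .
\]
Iterating from $|q_{2m}|\le C$ gives
\begin{equation}\label{u}
|u_t|\le C\Big(e^{-\lambda(\tau_t-\tau_{2m})}+|N_t|+\sum_{2m<j\le t}\gamma_je^{-\lambda(\tau_t-\tau_j)}|N_{j-1}|\Big)\one_{t<\sigma}.
\end{equation}
For the same $t$, $\partial Q_t(\theta_{t-1})=\gamma_t\av{\partial\ell_i(Z_i^t,\theta_{t-1})}$. The function $\av{\pi_{i,\theta}\partial\ell_i(\cdot,\theta)}$ is Lipschitz and vanishes at $\theta^*$. Strong concavity therefore gives
\begin{equation}\label{d}
d_t\le C\gamma_t\big(|\av{\epsilon_i^t(\partial\ell)}|+|u_{t-1}|\big)\one_{t<\sigma}.
\end{equation}

\emph{Moment bounds.} Set
\[
\beta_t=n^{-1/2}+\gamma_{2m}^{-1/2}e^{-\lambda(\tau_t-\tau_{2m})/4},\qquad
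\Upsilon=\max_{2m<t\le k}\frac{\|d_t\|_2}{\gamma_t\beta_t}<\infty .
\]
Let $\omega$ be supported in $(2m,t]$. On $\{t<\sigma\}$, (b) and the Cauchy--Schwarz inequality give $\sum_{j>2m}\tilde\omega_jd_jv_j\le\eta(\sum_{j>2m}\tilde\omega_j^2d_j^2/\gamma_j^2)^{1/2}$. Apply Lemma~\ref{lem:dec} with $a=2m$. Using the orthogonality of the $\zeta_i^j$, together with $\beta_j\ge n^{-1/2}$ and $\beta_{2m}\ge1$, we get for regular $\varphi$
\begin{equation}\label{boot}
\Big\|\one_{t<\sigma}\sum_j\omega_j\av{\epsilon_i^j(\varphi)}\Big\|_2\le C(1+\eta\Upsilon)\Big(\sum_{j=2m}^t\tilde\omega_j^2\beta_j^2\Big)^{1/2}.
\end{equation}
For large $k$ and $2m\le j\le t$, the ratios $\beta_j/\beta_t$, $\gamma_j/\gamma_t$ and $\gamma_t/\gamma_j$ are at most $e^{\lambda(\tau_t-\tau_j)/4}$, because $1/j=o(\gamma_j)$. Also $e^{2(\tau_t-\tau_j)}\le\varrho^{-(t-j)/2}$, and $\sum_{j\le t}\gamma_je^{-c(\tau_t-\tau_j)}$ is bounded for each $c>0$.

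For $\omega=\one_{\{t\}}$ we have $\tilde\omega_j=\varrho^{t-j}$, so the square root in \eqref{boot} is at most $C\beta_t$. For $\omega_j=w_{j,t}$ we have $\tilde\omega_j\le C\gamma_je^{-(\tau_t-\tau_j)}$, so it is at most $C\sqrt{\gamma_t}\beta_t$. Then \eqref{u} gives
\[
\|u_t\|_2\le C(1+\eta\Upsilon)\sqrt{\gamma_t}\,\beta_t,
\]
which is trivially true for $t=2m$ as well. Now \eqref{d} gives $\Upsilon\le C(1+\eta\Upsilon)$. Since $\eta\to0$, $\Upsilon$ is bounded. For $t\ge3m$ the second term of $\beta_t$ is exponentially small, so $\beta_t\le2n^{-1/2}$. This proves the first two bounds.

Finally, on $\{t<\sigma\}$,
\[
|\partial^2Q_t(\theta^*)+H|\le C\Pi_{2m,t}+\Big|\sum_{2m<j\le t}w_{j,t}\av{\epsilon_i^j(\partial^2\ell(\cdot,\theta^*))}\Big|+C\sum_{2m<j\le t}w_{j,t}|u_{j-1}|.
\]
On that event the right side has $L^2$ norm at most $C\sqrt{\gamma_t}\beta_t$. The third bound follows from $|q_t-Hu_t|\le|\partial^2Q_t(\theta^*)+H|\,|u_t|+K|u_t|^2$.
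\end{proof}

\subsection{Proof of Proposition \ref{prop:key}}\label{sec:key}

Fix one of the four windows, $G=(a,b]$. Let $\omega_j=\omega_j^G\one_{j>a-m}$, with $\omega^G$ as in \eqref{w}, and let $\nu=\nu_G=|\omega|_2$. Then
\begin{equation}\label{barQ}
\bar Q_i:=\frac1{|G|}\sum_{t\in G}Q_{i,t}=\sum_j\omega_j\ell_i(Z_i^j,\cdot)+(1-|\omega|_1)Q_{i,a-m},
\end{equation}
and $0\le1-|\omega|_1\le\Pi_{a-m,a}$ is exponentially small. We apply Lemma~\ref{lem:dec} from time $a-2m\ge3m$, so that its initial weight $\tilde\omega_{a-2m}$ is exponentially small too. With $\varphi=X$, define
\[
\Xi_i=\Xi_i^G=\sum_{j>a-2m}\zeta_i^j,\qquad \xi_i^j=\hat X_i(Z_i^j)-\E(\hat X_i(Z_i^j)\mid\F_{j-1}).
\]

\paragraph{Step 1: the weights.}
For $G=\{k\}$, we have $\gamma_j\sim\gamma_k$ uniformly on the support of $\omega$, and $m\gamma_k\to\infty$. Comparison with geometric series gives $\nu^2\sim\gamma_k/2$. Inside the support, $\omega_{j+1}/\omega_j=1+O(\gamma_k)$.

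For a long window, we use
\[
\Pi_{j,t}\le e^{-c\gamma_k(t-j)},\qquad|\gamma_j-\gamma_{t+1}|\le C\gamma_m\frac{t+1-j}m,\qquad\sum_{t=j}^b\gamma_{t+1}\Pi_{j,t}=1-\Pi_{j,b+1}.
\]
For $j\in G$ these give $\big||G|\omega_j-1\big|\le e^{-c\gamma_k(b-j)}+C\gamma_m/(m\gamma_k^2)$. For $j\le a$ they give $|G|\omega_j\le C(\gamma_m/\gamma_k)e^{-c\gamma_k(a-j)}$. Hence $|\omega|_\infty\le k^{-1+o(1)}$ and
\begin{equation}\label{weights}
\big|\omega-\one_G/|G|\big|_1\le k^{\alpha-1+o(1)},\qquad\big|\omega-\one_G/|G|\big|_2=o(k^{-1/2}).
\end{equation}
In particular $\nu^2\sim1/|G|$. For all four windows it follows that
\begin{equation}\label{smooth}
|\omega|_\infty=o(\nu),\qquad\sum_j(\omega_{j+1}-\omega_j)^2=o(\nu^2),\qquad\gamma_m=o(\nu).
\end{equation}

\paragraph{Step 2: proof of (i).}
Put $\bar u=|G|^{-1}\sum_{t\in G}u_t$ and $\tilde u=\sum_j\omega_ju_{j-1}$. By Lemma~\ref{lem:rate}, both are $O_P(\sqrt{\gamma_m/n})$, and both are $O_P(\sqrt{\gamma_k/n})$ when $G=\{k\}$.

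We work on $\{\sigma>k\}$ and measure remainders in the norm $[\,\cdot\,]$. Apart from its initial term, the remainder in Lemma~\ref{lem:dec} is at most $\sum_j\tilde\omega_jd_j[C_iV_i^j]$. By Lemma~\ref{lem:rate}, this has mean at most $C\gamma_m/\sqrt n$. Therefore \eqref{barQ}, (M2) and Lemma~\ref{lem:rate} give
\begin{equation}\label{grad}
\partial\bar Q_i(\theta^*)=\delta_i+\Xi_i+M_i\tilde u+O_P(\gamma_m/\sqrt n).
\end{equation}
Apply the same argument to $\partial^2\ell_i(\cdot,\theta^*)$, whose posterior mean is Lipschitz in the parameter. The martingale part is $O_P(\nu)$, so $\partial^2\bar Q_i(\theta^*)=-H_i+O_P(\sqrt{\gamma_m})$. Since $[\sup_U|\partial^3\bar Q_i|]=O_P(1)$, Taylor's formula yields
\begin{equation}\label{Delta}
\Delta_i^G=\delta_i+\Xi_i+M_i\tilde u-H_i\bar u+O_P(\gamma_m/\sqrt n).
\end{equation}
This proves (i) for $G=\{k\}$.

For a long window, \eqref{weights} gives $\tilde u-\bar u=O_P(k^{\alpha-1+o(1)}\sqrt{\gamma_m/n})$, which is $o_P((nk)^{-1/2})$ because $\alpha<1$. Average the last bound of Lemma~\ref{lem:rate} over $t\in G$, and \eqref{grad} over $i$. This gives
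\begin{equation}\label{Hu}
H\bar u=\av{\Xi_i}+M\tilde u+O_P(\gamma_m/\sqrt n).
\end{equation}
Hence $\bar u=J^{-1}\av{\Xi_i}+o_P((nk)^{-1/2})$. By orthogonality, $\av{\Xi_i}=O_P(\nu/\sqrt n)$. Substitution in \eqref{Delta} proves (i).

\paragraph{Step 3: the quadratic variation.}
We show that
\begin{equation}\label{qv}
\sum_j\|\zeta_i^j-\omega_j\xi_i^j\|_2^2\le C_i\,o(\nu^2),\qquad
\E\Big|\sum_j\omega_j^2\,\xi_i^j\odot\xi_i^j-\nu^2\Gamma_i\Big|\le C_i\,o(\nu^2).
\end{equation}
The difference $\zeta_i^j-\omega_j\xi_i^j$ is the conditionally centred version of a variable bounded by
\[
C_iV_i^j\Big(\sum_{s\ge0}\varrho^s|\omega_{j+s}-\omega_j|+\omega_j|u_{j-1}|\Big).
\]
The $u_j$ are bounded and tend to zero in $L^2$, uniformly in $3m\le j\le k$. So the first claim follows from \eqref{smooth} and H\"older's inequality, since $p>2$.

For the second claim we need a law of large numbers. Let $|F_i|\le C_iV_i^2$, and let $\omega'$ be a probability vector on $[4m,k]$ with $|\omega'|_\infty\to0$. For $R\ge1$, the function $F_i\one_{V_i\le R}$ is bounded by $C_iRV_i$, and $|F_i|\one_{V_i>R}\le C_iR^{2-p}V_i^p$. Apply Lemma~\ref{lem:dec} to the former from time $3m$, with $|\vartheta_j-\vartheta_{j-1}|\le|u_j|+|u_{j-1}|$. This gives
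\[
\E\Big|\sum_j\omega'_jF_i(Z_i^j)-\pi_iF_i\Big|\le C_i\big(R^{2-p}+R\,o(1)\big),
\]
which is $C_i\,o(1)$ when $R\to\infty$ slowly. Now write $x^{\odot2}=xx^\top$. The variables
\[
(\xi_i^j)^{\odot2}-\hat X_i(Z_i^j)^{\odot2}+\big(P_{i,\vartheta_{j-1}}\hat X_i(Z_i^{j-1})\big)^{\odot2}
\]
are martingale differences with $L^{p/2}$ norm at most $C_i$. By the Burkholder inequality and $p\le4$, their sum with weights $\omega_j^2/\nu^2$ has moment of order $p/2$ at most $C_i(|\omega|_\infty/\nu)^{p-2}$. Replacing $P_{i,\vartheta_{j-1}}$ by $P_i$ costs at most $C_i|u_{j-1}|(V_i^{j-1})^2$, which has mean $C_i\,o(1)$. The law of large numbers, applied to $\hat X_i^{\odot2}$ and $(P_i\hat X_i)^{\odot2}$, then proves the second claim. The same proof works for the weights $\one_A/k$.

\paragraph{Step 4: proof of (ii).}
The first two bounds follow from orthogonality. Let $\Xi_i^j$ denote the partial sum of $\Xi_i$ up to time $j$. Then
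\[
\av{\Xi_i^{\odot2}}=\Big\langle\sum_j(\zeta_i^j)^{\odot2}\Big\rangle+\frac2n\sum_{j,i}\Xi_i^{j-1}\odot\zeta_i^j .
\]
By \eqref{qv}, the first term is $\nu^2(\Gamma+o_P(1))$. The second is a martingale. Put $S_i=(\sum_j|\zeta_i^j|^2)^{1/2}$. Both $S_i$ and $\max_j|\Xi_i^j|$ have $L^p$ norm at most $C_i\nu$. By the Burkholder inequality and the subadditivity of $x^{p/4}$, the moment of order $p/2$ of this martingale is at most
\[
Cn^{-p/2}\sum_i\E\big(S_i^{p/2}\max_j|\Xi_i^j|^{p/2}\big)\le Cn^{1-p/2}\nu^p .
\]
The martingale is thus $O_P(\nu^2n^{2/p-1})$. This is $o_P(\nu^2)$ when $n\ge1/\nu$, and $o_P(\nu/\sqrt n)$ when $n<1/\nu$.

For the cross term, let $b=5m+h$, and let $\omega$ now denote the weights of $B'$. The vector $\Xi_i^B$ is $\F_b$-measurable, while $\Xi_i^{B'}$ involves only times $j>b$. By \eqref{drift},
\[
\E(|\Xi_i^{B'}|^2\mid\F_b)\le C_i\sum_{j>b}\tilde\omega_j^2\big(1+\rho^{2(j-1-b)/p}(V_i^b)^2\big)\le C_iv_b^2/k .
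\]
For the last inequality, $\omega_j=0$ when $j\le b+m$, so the total coefficient of $(V_i^b)^2\le nv_b^2$ is exponentially small. By orthogonality conditionally on $\F_b$,
\[
\E\big(|\av{\Xi_i^B\odot\Xi_i^{B'}}|^2\bigm|\F_b\big)\le\frac{v_b^2}{nk}\av{C_i|\Xi_i^B|^2}=O_P\Big(\frac1{nk^2}\Big).
\]

\paragraph{Step 5: proof of (iii).}
We have $|\Lambda_i|+|\Gamma_i|\le C_i$, so $\Sigma_n$ is bounded. Set
\[
W=(nk)^{-1/2}\sum_{j\in A}\sum_{i=1}^n\Lambda_i\xi_i^j .
\]
Both $\one_A/|A|$ and $\one_{B\cup B'}/(2h)$ are within $o(k^{-1/2})$ of $\one_A/k$ in the norm $|\cdot|_2$. Orthogonality, \eqref{weights} and \eqref{qv} therefore give the two approximations by $W$.

The $p$-th moments of the increments of $W$ sum to $O((nk)^{1-p/2})$, which tends to zero. By Step 3, the quadratic variation of $W$ is $\Sigma_n+o_P(1)$. To prove \eqref{W}, pass to a subsequence along which $\Sigma_n$ and $\Prob(D_k)$ converge. If $\Prob(D_k)\to0$, there is nothing to prove. Otherwise these two properties and the martingale property persist under $\Prob(\cdot\mid D_k)$, because $D_k\in\F_m$. The martingale central limit theorem, applied to each linear form of $W$, gives \eqref{W}. \qed

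\medskip
It remains to justify Remark~\ref{rem:same}. By \eqref{Delta} and \eqref{Hu}, the gradient of $\av{\bar Q_i}$ at $\bar\theta_G$ is $O_P(\gamma_m/\sqrt n)$. On $\{\sigma>k\}$ this function is strongly concave on $U$, so a maximiser lying in $U$ is within $O_P(\gamma_m/\sqrt n)$ of $\bar\theta_G$. Using it in place of $\bar\theta_G$ changes only the remainder in \eqref{Delta}.

\subsection{Proof of Proposition \ref{prop:glob}}\label{sec:glob}

We adapt the ascent argument for surrogate functions of \cite{NH,Mairal}, and work with the original run. Normalise $L(\theta^*)=0$ and let $a=\lfloor m/3\rfloor$. Starting from $\tilde Q_a=Q_a-Q_a(\theta^*)$, define
\[
\tilde Q_t=(1-\gamma_t)\tilde Q_{t-1}+\gamma_t\big(\av{\ell_i(Z_i^t,\cdot)-\ell_i(Z_i^t,\theta_{t-1})}+L(\theta_{t-1})\big).
\]
This function differs from $Q_t$ by a constant, so $\theta_t$ maximises it. With $F_t=\tilde Q_t(\theta_t)$ and $R_t=L(\theta_t)-F_t$,
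\begin{equation}\label{ascent}
F_{t+1}\ge\tilde Q_{t+1}(\theta_t)=F_t+\gamma_{t+1}R_t .
\end{equation}
Let $\Psi_t(\theta)=\sum_{a<j\le t}w_{j,t}\av{\mathrm{KL}(\pi_{i,\theta_{j-1}}\|\pi_{i,\theta})}$, where $\mathrm{KL}$ is the Kullback--Leibler divergence. By (G1), $\Psi_t$ is nonnegative with bounded first and second derivatives on a neighbourhood of $\K$. Taylor's formula in the direction $-\partial\Psi_t$ then gives $|\partial\Psi_t|^2\le C\Psi_t$ on $\K$.

For $\theta'\in\K$, the family $\varphi_i(z,\theta)=\ell_i(z,\theta')-\ell_i(z,\theta)$ is regular on $\K$, and
\[
(\tilde Q_t-L+\Psi_t)(\theta')=\Pi_{a,t}(\tilde Q_a-L)(\theta')+\sum_{a<j\le t}w_{j,t}\av{\epsilon_i^j(\varphi)}.
\]
Apply Lemma~\ref{lem:max} with $a$ and $\K$ in place of $m$ and $U_0$. By part (iii) and (G3), this expression is $o_P(1)$ uniformly in $2a\le t\le k$. By part (i), its Lipschitz constant in $\theta'$ is at most $C+o_P(1)$. Using finite nets of $\K$, we obtain a positive sequence $\varepsilon\to0$ such that, with probability tending to one,
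\[
\sup_\K|\tilde Q_t-L+\Psi_t|\le\varepsilon\qquad\text{for }2a\le t\le k.
\]

On this event, $\theta_t$ maximises $L-\Psi_t$ up to $2\varepsilon$. Comparison with the points $\theta_t+\sqrt\varepsilon(\theta'-\theta_t)$, $\theta'\in\K$, gives $\chi(\theta_t)^2\le C(\Psi_t(\theta_t)+\varepsilon)$. Hence
\[
R_t\ge\Psi_t(\theta_t)-\varepsilon\ge\max\{-\varepsilon,\ c\chi(\theta_t)^2-2\varepsilon\}.
\]
By (G2), we can fix $b>0$ such that $L<-3b$ on $\K\setminus U$. Suppose that $F_t\le-2b$. Then either $R_t\ge b$, or $L(\theta_t)<-b$. In the second case $|\theta_t-\theta^*|\ge b/C$, so $\chi(\theta_t)$ is bounded below. In both cases $R_t\ge c>0$ for large $k$.

We have $F_{2a}\ge-C$ and $\sum_{2a<j\le m}\gamma_j\to\infty$. By \eqref{ascent}, $F_t$ therefore exceeds $-2b$ by time $m$, and stays above $-2b-\varepsilon$ from then until time $k$. Thus $L(\theta_t)\ge-2b-2\varepsilon\ge-3b$ for $m\le t\le k$, and $\Ev$ occurs. \qed

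\begin{thebibliography}{99}
\bibitem{Louis} Louis, T. A. (1982) Finding the observed information matrix when using the EM algorithm, \emph{J. R. Stat. Soc. B}, \textbf{44}, 226--233.
\bibitem{DK} Delattre, M. and Kuhn, E. (2019) Estimating Fisher information matrix in latent variable models based on the score function, arXiv:1909.06094. Journal version: Computing an empirical Fisher information matrix estimate in latent variable models through stochastic approximation, \emph{Computo} (2023).
\bibitem{DLM} Delyon, B., Lavielle, M. and Moulines, E. (1999) Convergence of a stochastic approximation version of the EM algorithm, \emph{Ann. Statist.}, \textbf{27}, 94--128.
\bibitem{KL} Kuhn, E. and Lavielle, M. (2004) Coupling a stochastic approximation version of EM with an MCMC procedure, \emph{ESAIM P\&S}, \textbf{8}, 115--131.
\bibitem{Fort} Fort, G. (2015) Central limit theorems for stochastic approximation with controlled Markov chain dynamics, \emph{ESAIM P\&S}, \textbf{19}, 60--80.
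\bibitem{DA} Debavelaere, V. and Allassonni\`ere, S. (2021) On the curved exponential family in the stochastic approximation expectation maximization algorithm, \emph{ESAIM P\&S}, \textbf{25}, 408--432.
\bibitem{ZC} Zhang, S. and Chen, Y. (2022) Computation for latent variable model estimation: a unified stochastic proximal framework, \emph{Psychometrika}, \textbf{87}, 1473--1502.
\bibitem{Baey} Baey, C., Delattre, M., Kuhn, E., Leger, J.-B. and Lemler, S. (2023) Efficient preconditioned stochastic gradient descent for estimation in latent variable models, \emph{PMLR}, \textbf{202}, 1430--1453.
\bibitem{Budget} \emph{Inference at a computational budget for integrated likelihood models} (2026), arXiv:2612.23338.
\bibitem{CW} Coulton, W. R. and Wandelt, B. D. (2023) How to estimate Fisher information matrices from simulations, arXiv:2305.08994.
\bibitem{WR} Wang, N. and Robins, J. M. (1998) Large-sample theory for parametric multiple imputation procedures, \emph{Biometrika}, \textbf{85}, 935--948.
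\bibitem{vH} von Hippel, P. T. (2012) Maximum likelihood multiple imputation, arXiv:1210.0870.
\bibitem{PJ} Polyak, B. T. and Juditsky, A. B. (1992) Acceleration of stochastic approximation by averaging, \emph{SIAM J. Control Optim.}, \textbf{30}, 838--855.
\bibitem{HH} Hall, P. and Heyde, C. C. (1980) \emph{Martingale Limit Theory and Its Application}, Academic Press.
\bibitem{BMP} Benveniste, A., M\'etivier, M. and Priouret, P. (1990) \emph{Adaptive Algorithms and Stochastic Approximations}, Springer.
\bibitem{AM} Andrieu, C. and Moulines, E. (2006) On the ergodicity properties of some adaptive MCMC algorithms, \emph{Ann. Appl. Probab.}, \textbf{16}, 1462--1505.
\bibitem{NH} Neal, R. M. and Hinton, G. E. (1998) A view of the EM algorithm that justifies incremental, sparse, and other variants, in \emph{Learning in Graphical Models}, Kluwer, 355--368.
\bibitem{Mairal} Mairal, J. (2013) Stochastic majorization-minimization algorithms for large-scale optimization, \emph{Advances in Neural Information Processing Systems}, \textbf{26}.
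\end{thebibliography}
\end{document}
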